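\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\z}{\mathbf{z}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Cov}{Cov}

\title{The Optimal Trade-off of IID and Communication-Aware Grouping\\
on Large Grids with Gaussian Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Group federated learning asks for groups of nodes that are close together and
whose data resemble the global population. We determine how well both goals can
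be met on a large $s$-dimensional grid, when nodes differ by $d$-dimensional
Gaussian vectors, possibly with short-range spatial correlation, and the members
of a group must be within $r$ hops of each other. Grouping by location gives a
group-to-global divergence of order $r^{-s/2}$, and no grouping does essentially
better when $r^s\le d$. Beyond this threshold, the best grouping gains a factor
of order $\sqrt{r/d}$ on a line, $\exp(\Theta(\min\{r^2/d,\,r^{4/3}\}))$ in the
plane, and $\exp(\Theta(r^s/d))$ for $s\ge3$. The planar law rests on a
vector-valued Leighton--Shor theorem: the least congestion with which
$\R^d$-valued Gaussian white noise can be routed out of an $L\times L$ grid is
of order $\sqrt{d\log L}+(\log L)^{3/4}$, uniformly in $d$ and $L$. An
algorithm, \emph{Flow-and-Swap}, attains these rates by a search that is
exponential in the group size. A version without that search has a weaker,
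polynomial guarantee.
\end{abstract}

\section{Introduction}

In \emph{group federated learning}, nodes average their models often within
small groups and only occasionally across the whole network \cite{lin}. Lee, Oh,
Shin, Lee, and Yoon \cite{lee} proposed a principle for forming the groups: make
both the \emph{group-to-global divergence} $\Delta$ and the communication delay
inside a group small. They pursued it with a $k$-medoids heuristic. This leaves
the basic quantitative question open. \emph{How small can $\Delta$ be at a given
delay?} There are two obstacles.
\begin{itemize}
\item \textbf{Non-IID Challenge}: A group is assembled from whole nodes. A
neighborhood offers finitely many subsets, and one of them must be balanced in
all directions of heterogeneity at once.
\item \textbf{Limited Communication Challenge}: A region with atypical data can
shed its surplus only through groups that straddle its boundary. This constraint
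applies to regions of every size and shape.
\end{itemize}

We answer the question for large grids with Gaussian heterogeneity, up to
constants in the exponent, for every delay and every number of heterogeneity
directions. To our knowledge, the trade-off had not been determined before in a
model with both obstacles. The contributions are as follows.
\begin{itemize}
\item \textbf{Problem Formulation} (Section~\ref{sec:problem}): We minimize
$\Delta$ over groupings of an $s$-dimensional grid whose groups have hop
diameter at most $r$. Nodes differ by $d$ latent factors, so one grouping
controls $\Delta$ at all model parameters.
\item \textbf{Optimal Trade-off} (Section~\ref{sec:analysis}): For Gaussian
factors, looking at the data gains only a constant factor until a neighborhood
holds about $d$ nodes. After that the gain is polynomial on a line and
exponential in $r^s/d$ for $s\ge3$. In the plane both obstacles matter, and the
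exponent is of order $\min\{r^2/d,r^{4/3}\}$ (Theorem~\ref{thm:main}).
\item \textbf{Vector-Valued Routing} (Section~\ref{sec:analysis}): We extend the
Gaussian form of the Leighton--Shor theorem to vectors, with sharp dependence on
their dimension. The $(\log L)^{3/4}$ term does not grow with $d$
(Theorem~\ref{thm:flow}).
\item \textbf{Optimization Algorithm} (Section~\ref{sec:algorithm}):
\emph{Flow-and-Swap} solves one convex flow problem and realizes the flow by
exchanging nodes between adjacent cells. With exhaustive search over the
exchanges, it attains the rates of Theorem~\ref{thm:main} with groups of equal
size.
\end{itemize}

\section{Preliminaries and Related Work}

We recall the divergence and then review work on each obstacle.

\subsection{Basics of Group Federated Learning}

Each of $n$ equally weighted nodes has a loss $F_i$, and the global loss $F$ is
their average. A \emph{grouping} $\z$ is a partition of the nodes, and $F^G$ is
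the average loss of a group $G\in\z$. Nodes take gradient steps. Models are
averaged within groups every $\tau_1$ steps and globally every $\tau_1\tau_2$
steps. The group-to-global divergence of \cite{lee}, taken uniformly over the
model $w$, is
\begin{equation}\label{eq:source}
\sum_{G\in\z}\frac{|G|}{n}\,\sup_w\|\nabla F^G(w)-\nabla F(w)\|.
\end{equation}

\subsection{Related Work on the Non-IID Challenge}

\subsubsection{Representative Groups}
Wang et al.\ \cite{wang} analyze uniformly random groups, whose divergence
scales as the inverse square root of the group size. D-Cliques \cite{bellet}
builds cliques with balanced labels, and Fang et al.\ \cite{fang} correct the
drift of given groups. Fair clustering \cite{chierichetti,dai} seeks compact
clusters with prescribed class proportions. That work approximates the optimum
of a given instance, whereas we ask how large the optimum is.

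\subsubsection{Balancing Random Vectors}
Random numbers can be split into two sets whose sums are exponentially close
\cite{kklo}, and their subset sums approximate a given target exponentially well
\cite{lueker}. For two-way splits of Gaussian vectors, the optimal discrepancy
was found by Costello \cite{costello} in fixed dimension and by Turner, Meka, and
Rigollet \cite{turner} in growing dimension. Becchetti et al.\ \cite{becchetti}
study vector targets. These results have no geometry, but they are the origin of
our exponent $r^s/d$. We need a version with large targets, exponentially small
failure probability, and a number of vectors that may be linear in $d$. We derive
it from Neeman's extension \cite{neeman} of Borell's noise stability inequality
\cite{borell}.

\subsection{Related Work on the Communication Challenge}

In units of the typical spacing, matching $n$ random points in a square to a
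grid needs average distance of order $(\log n)^{1/2}$ \cite{akt} and maximum
distance of order $(\log n)^{3/4}$ \cite{ls}. Higher dimensions behave
differently \cite{sy}. Ding and Wirth \cite{dw} prove the Gaussian lattice form
of the Leighton--Shor bound and deduce an exponent $4/3$ for the correlation
length of the random field Ising model. Our exponent $4/3$ has the same origin,
and we use their scalar theorem as a black box.

For vectors, two bounds on the congestion follow from known methods. Routing
each coordinate separately gives $\sqrt d\,(\log L)^{3/4}$. Solving a Poisson
equation, as in the PDE approach to matching \cite{ast}, gives
$\sqrt{d\log L}+\log L$. These would yield only the planar exponents
$(r^2/d)^{2/3}$ and $\min\{r^2/d,r\}$. Our proof builds a flow one frequency band
at a time, keeping each increment nearly orthogonal to the flow built so far.
Bourgain and Brezis \cite{bb} used a different nonlinear band-by-band
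construction to find bounded solutions of the divergence equation.

\section{IID and Communication-Aware Grouping on a Grid}\label{sec:problem}

The nodes form the grid $[N]^s=\{1,\dots,N\}^s$, so $n=N^s$, and the hop distance
is the $\ell_1$ distance. A synchronous group waits for its farthest member. We
therefore say that $\z$ has \emph{delay at most $r$} if any two nodes of the same
group are within $r$ hops. The number, sizes, and shapes of the groups are
otherwise free.

Node $i$ has a latent vector $\xi_i\in\R^d$ and the loss
\[
F_i(w)=F_0(w)+d^{-1/2}\langle \xi_i,\Phi(w)\rangle ,
\]
where $F_0$ and $\Phi$ are differentiable and $\Phi$ is $\zeta$-Lipschitz. Here
$d$ counts the directions in which nodes differ. It can be much smaller than the
number of model parameters. Write $\xi(G)=\sum_{i\in G}\xi_i$, let $\bar\xi$ be
the average over all nodes, and put
\begin{equation}\label{eq:delta}
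\Delta(\z)=\frac1{n\sqrt d}\sum_{G\in\z}\bigl\|\xi(G)-|G|\bar\xi\bigr\| .
\end{equation}
The divergence in Eq.~\eqref{eq:source} is at most $\zeta\Delta(\z)$, with
equality when $\Phi(w)=\zeta w$. The problem is to find
\[
\Delta_N^*(r)=\min\{\Delta(\z):\ \z\text{ has delay at most }r\}.
\]

\section{Theoretical Analysis}\label{sec:analysis}

Section~\ref{sec:def} gives the assumption and definitions,
Section~\ref{sec:results} states the results, and Section~\ref{sec:remarks}
interprets them. Norms of vectors and matrices are Euclidean (Frobenius).

\subsection{Assumption and Definitions}\label{sec:def}

\begin{assumption}\label{as}
$\xi_i=g_i+h_i$, where the $g_i$ are independent $\mathcal N(0,I_d)$ vectors. The
field $(h_i)_{i\in\Z^s}$ is independent of them. Its $d$ coordinates are
independent copies of a centered stationary Gaussian field with
$\sum_j|\Cov(h^1_0,h^1_j)|\le\kappa$.
\end{assumption}

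The term $g_i$ is individual to a node. The term $h_i$, which may be zero, lets
nearby nodes resemble each other. The joint covariance satisfies
\begin{equation}\label{eq:cov}
I\preceq\Cov(\xi)\preceq(1+\kappa)I .
\end{equation}
Throughout, $c$ and $C$ are positive constants that depend only on $s$ and
$\kappa$ and may change from line to line. The symbol $\asymp$ means equality up
to such constants.

\begin{lemma}\label{lem:limit}
Under Assumption~\ref{as}, for fixed $d$ and $r$, the optimum $\Delta_N^*(r)$
converges in mean square to a constant $\Delta^*(r)$ as $N\to\infty$.
\end{lemma}
\begin{proof}
Let $D_N$ be the minimum of $\sum_G\|\xi(G)\|$ over groupings of delay at most
$r$. Then $\Delta^*_N(r)$ differs from $D_N/(n\sqrt d)$ by at most
$\|\bar\xi\|/\sqrt d$, whose second moment is at most $(1+\kappa)/n$. Tile
$[N]^s$ by translates of $[N_0]^s$ and leave the remaining nodes as singletons.
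This gives $\limsup_N\E D_N/N^s\le\E D_{N_0}/N_0^s$ for every $N_0$, so
$\E D_N/n$ converges. Finally, $D_N$ is a $\sqrt n$-Lipschitz function of $\xi$,
so its variance is at most $(1+\kappa)n$.
\end{proof}

\begin{definition}[Congestion]\label{def:flow}
A \emph{flow} assigns a vector $f_{uv}=-f_{vu}\in\R^d$ to each edge $uv$ of
$\Z^s$. Its net outflow at $u$ is $(\dv f)_u=\sum_{v\sim u}f_{uv}$. The
\emph{congestion} of $X:[L]^s\to\R^d$ is
\[
\Gamma(X)=\min\Bigl\{\max_e\|f_e\|:\ (\dv f)_v=X_v\text{ for all }v\in[L]^s\Bigr\},
\]
where $e$ ranges over edges with an endpoint in $[L]^s$. The flow may leave the
box.
\end{definition}

\subsection{The Optimal Trade-off}\label{sec:results}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as}, the following hold for all integers $d,r\ge1$. For
$s=1$,
\[
\Delta^*(r)\asymp\min\bigl\{r^{-1/2},\ \sqrt d/r\bigr\}.
\]
For $s\ge2$,
\[
c\,r^{-s/2}e^{-C\Psi}\le\Delta^*(r)\le C\,r^{-s/2}e^{-c\Psi},
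\qquad
\Psi=\begin{cases}\min\{r^2/d,\ r^{4/3}\}&\text{if }s=2,\\[2pt]
r^s/d&\text{if }s\ge3.\end{cases}
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower} for the lower bounds and Appendix~\ref{app:upper}
for the upper bounds.
\end{proof}

The planar upper bound depends on the next result.

\begin{theorem}\label{thm:flow}
Let $X_v$, $v\in[L]^2$, be independent $\mathcal N(0,I_d)$ vectors. With absolute
constants, for all $d\ge1$ and $L\ge2$,
\[
\E\,\Gamma(X)\asymp\sqrt{d\log L}+(\log L)^{3/4}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:flow}.
\end{proof}

\subsection{Interpretation for the Main Problem}\label{sec:remarks}

\begin{remark}[When IID-Awareness Pays]
A group has at most $(2r+1)^s$ members. By Eq.~\eqref{eq:cov}, a grouping chosen
without looking at the data has $\E\Delta\ge cr^{-s/2}$ for large $N$, and a
partition into cubes attains this order. Theorem~\ref{thm:main} shows that this
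baseline is optimal up to a constant when $r^s\le d$. Table~\ref{tab} gives the
neighborhood size that is necessary and sufficient to reduce the divergence to
$\varepsilon$ times the baseline, for $\varepsilon\le c$.
\end{remark}

\begin{table}[h]
\centering
\caption{Order of $r^s$ at which $\Delta^*(r)$ falls to $\varepsilon r^{-s/2}$.}
\label{tab}
\begin{tabular}{ccc}\toprule
Line ($s=1$)&Plane ($s=2$)&$s\ge3$\\\midrule
$d/\varepsilon^2$&$d\log(1/\varepsilon)+\log^{3/2}(1/\varepsilon)$&$d\log(1/\varepsilon)$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[The Dominant Obstacle]
On a line with $r\ge d$, transport is the bottleneck. For $s\ge3$, the bottleneck
is the number of available subsets. The plane has a crossover at
$r\asymp d^{3/2}$: the number of subsets sets the rate below it, and transport
sets the rate above it.
\end{remark}

A small divergence permits rare global aggregation, by a standard argument.

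\begin{corollary}
Suppose that $F$ is convex and $\beta$-smooth. Start all nodes at the same model,
use exact gradients with step size $\eta\le1/\beta$ and $\tau_1=1$, and aggregate
globally only at step $T$. The resulting model is within $\eta T\zeta\Delta(\z)$
of the $T$-th iterate of centralized gradient descent. Under Assumption~\ref{as},
for $s\ge2$ and an optimal grouping, this bound converges as $N\to\infty$ to a
number that is at most $C\eta T\zeta r^{-s/2}e^{-c\Psi}$.
\end{corollary}
\begin{proof}
The map $w\mapsto w-\eta\nabla F(w)$ is nonexpansive. Hence the distance from the
model of group $G$ to the centralized iterate grows by at most
$\eta\sup_w\|\nabla F^G-\nabla F\|$ per step. Average over the groups and apply
Theorem~\ref{thm:main}.
\end{proof}

\section{Optimization Algorithm: Flow-and-Swap}\label{sec:algorithm}

\subsection{Algorithm Description}

Assume that $r^s\ge C_0d$ for a large constant $C_0=C_0(s,\kappa)$, and put
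\[
a=\lfloor r/(3s)\rfloor,\qquad m=a^s,\qquad k=\lfloor m/(4s)\rfloor .
\]
Then $k\asymp m\asymp r^s$. Let $a$ divide $N$, and cut the grid into cubes of
side $a$, called \emph{cells}. The cells form a coarser grid. Each cell will
yield one group.

\textbf{Pairs.} For each edge $uv$ of the cell grid, fix an orientation and form
$2k$ pairs $(i_j,i_j')$ with $i_j\in u$ and $i_j'\in v$. Choose the pairs without
looking at the data and use no node twice. This is possible because $4sk\le m$.
Put $\delta_j=(\xi_{i_j}-\xi_{i_j'})/2$. The sign $\sigma_j=-1$ means that the two
nodes exchange groups, and $\sigma_j=1$ means that they stay. We always set
$\sigma_j=1$ for $j>k$.

\textbf{Loads.} The \emph{load} $S_v$ is the sum of the vectors in cell $v$ after
the vector of each paired node is replaced by the average of its pair. The
exchanges define a flow $y$ on the cell grid, and the group $G_v$ of cell $v$
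satisfies
\begin{equation}\label{eq:swap}
\xi(G_v)=S_v-(\dv y)_v,\qquad\text{where }\ y_{uv}=-\sum_{j=1}^{2k}\sigma_j\delta_j .
\end{equation}

\textbf{Target Flow.} Among flows on the edges of the cell grid, solve the convex
program
\begin{equation}\label{eq:program}
\mathcal R(S)=\min\Bigl\{\sum_v\|S_v-(\dv f)_v\|:\ \|f_e\|\le k/400\text{ for all }e\Bigr\}.
\end{equation}

\begin{algorithm}[h]
\caption{Flow-and-Swap}\label{alg}
\begin{algorithmic}[1]
\State Form the cells and the pairs, and compute the loads $S$
\State $f\gets$ the minimizer of Eq.~\eqref{eq:program} with least Euclidean norm
\For{each edge $e$ of the cell grid, in parallel}
\State Choose $(\sigma_1,\dots,\sigma_k)\in\{\pm1\}^k$ to minimize $\|y_e-f_e\|$\label{line:search}
\State Exchange the pairs with $\sigma_j=-1$
\EndFor
\State \Return the groups $G_v$
\end{algorithmic}
\end{algorithm}

\subsection{Guarantee}

\begin{theorem}\label{thm:alg}
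Suppose that Assumption~\ref{as} holds and $r^s\ge C_0d$. Algorithm~\ref{alg}
returns a grouping $\z$ of delay at most $r$ in which every group has $m$ nodes.
As $N\to\infty$ through multiples of $a$, $\limsup\E\Delta(\z)$ is at most
$C\sqrt d/r$ for $s=1$ and at most $Cr^{-s/2}e^{-c\Psi}$ for $s\ge2$.

Line~\ref{line:search} inspects $2^k$ sign vectors. It can be replaced by a convex
program followed by rounding, which adds $C\sqrt{d+\log r}\,/\,r^s$ to these
bounds.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\section{Conclusion}

We determined the trade-off between divergence and delay on large grids with
Gaussian heterogeneity, up to constant factors on a line and up to constants in
the exponent otherwise. IID-aware grouping begins to pay when a neighborhood has
more nodes than there are directions of heterogeneity. Its benefit beyond that
point depends on the geometry of the network. The results concern the limit
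$N\to\infty$ and the maximum hop distance. They do not cover non-Gaussian data,
long-range correlation, or other topologies, and we do not claim that the
exponential rates can be reached in time polynomial in the group size.

\appendix
\section{Proofs of the Trade-off}

\subsection{Proof Sketch}
\begin{itemize}
\item \textbf{Step 1} (Obstructions): Counting subsets gives a lower bound for
every $s$. Regions whose surplus exceeds what their boundary can pass give
further bounds for $s=1,2$.
\item \textbf{Step 2} (Local Exchange): The exchanges along one edge reproduce any
given vector of norm at most $k/400$ with exponentially small error.
\item \textbf{Step 3} (Global Routing): Flows of that size remove the loads from a
block of side $e^{c\Psi}$. In the plane this is Theorem~\ref{thm:flow}.
\item \textbf{Step 4} (Assembly): Apart from the exchange errors and rare bad
blocks, only cells on block boundaries remain unbalanced.
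\end{itemize}
By the proof of Lemma~\ref{lem:limit}, we may drop $\bar\xi$ from
Eq.~\eqref{eq:delta} and work with expectations.

\subsection{Known Results Used}

\textbf{(G1) Concentration.} A $1$-Lipschitz function of a standard Gaussian
vector has variance at most $1$. It exceeds its mean by $x$ with probability at
most $e^{-x^2/2}$. Consequently, the largest norm among $p$ centered Gaussian
vectors in $\R^d$ with covariances at most $\sigma^2I_d$ has root mean square at
most $C\sigma\sqrt{d+\log p}$.

\medskip\noindent
\textbf{(G2) Comparison.} If $Z,Z'$ are centered Gaussian vectors with
$\Cov Z\preceq\Cov Z'$, then $\E\varphi(Z)\le\E\varphi(Z')$ for convex $\varphi$.
This is Jensen's inequality.

\medskip\noindent
\textbf{(DW) Scalar routing} \cite{ls,dw}. For independent $\mathcal N(0,1)$
variables $X_v$ and $L\ge2$,
\[
\E\max_{\emptyset\ne A\subseteq[L]^2}\frac{|X(A)|}{|\partial A|}\asymp(\log L)^{3/4},
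\]
where $X(A)=\sum_{v\in A}X_v$ and $\partial A$ is the edge boundary in $\Z^2$. This
is equivalent to the version for connected sets through a fixed site and without
the absolute value. Indeed, the maximum is attained on a connected set, and each
ratio $X(A)/|\partial A|$ has variance at most $1$. By (G1), maximizing also over
the site and the sign adds at most $C\sqrt{\log L}$.

\medskip\noindent
\textbf{(N) Noise stability} \cite{neeman}. Let $V_1,\dots,V_p$ be jointly
Gaussian standard vectors in $\R^d$ with $\Cov(V_i,V_j)=M_{ij}I_d$ and all
$M_{ij}\ge0$. Let $A_i$ be Borel sets, and let $H_i=\{x:x^1\le\theta_i\}$ have the
same standard Gaussian measure as $A_i$. Then
\[
\Pr(V_i\in A_i\text{ for all }i)\le\Pr(V_i\in H_i\text{ for all }i).
\]
The case of singular $M$ follows from the nonsingular case by mixing in
vanishing independent noise.

\subsection{Proof of the Lower Bounds in Theorem~\ref{thm:main}}\label{app:lower}

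\textbf{Every dimension.} Let $M=(2r+1)^s$ and
$\varepsilon=e^{-1/2}2^{-(M+1)/d}$. The group of a given node is one of at most
$2^M$ sets $G$, each of size at most $M$. For each of them, $\xi(G)$ has law
$\mathcal N(0,\sigma^2I_d)$ with $\sigma^2\ge|G|$. A ball of radius $\rho$ in $\R^d$
has volume at most $(2\pi e\rho^2/d)^{d/2}$, so
\[
\Pr\bigl(\|\xi(G)\|\le\varepsilon\sqrt{|G|d}\bigr)\le(\sqrt e\,\varepsilon)^d=2^{-M-1}.
\]
Thus, with probability at least $1/2$, every possible group $G$ of this node has
$\|\xi(G)\|/(|G|\sqrt d)\ge\varepsilon/\sqrt M$. Averaging over nodes gives
\begin{equation}\label{eq:count}
\Delta^*(r)\ge\frac{\varepsilon}{2\sqrt M}\ge c\,r^{-s/2}e^{-Cr^s/d}.
\end{equation}
Two cases remain: $s=1$ with $r\ge d$, and $s=2$ with $d\le r^{2/3}$.

\medskip\noindent
\textbf{The line, $r\ge d$.} Let $I$ be an interval of
$\ell=\lceil C_1r^2/d\rceil$ nodes, with $C_1\ge2$. The groups contained in $I$
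cover all of $I$ except some subset of its first $r$ and last $r$ nodes. Let $H$ be
the largest norm of a subset sum of these $2r$ vectors. By (G1),
$\E H\le C\sqrt{r(d+r)}\le Cr$. Every grouping of delay at most $r$ satisfies
\[
\sum_{G\subseteq I}\|\xi(G)\|\ge\|\xi(I)\|-H .
\]
The right side has mean at least $\sqrt{\ell d/2}-Cr\ge r$ when $C_1$ is large.
Tiling the line by such intervals gives
$\Delta^*(r)\ge r/(\ell\sqrt d)\ge c\sqrt d/r$.

\medskip\noindent
\textbf{The plane, $d\le r^{2/3}$.} Consider an $L\times L$ block of squares of
side $r$, where $L=\lceil\exp(C_1r^{4/3})\rceil$. Let $W_v$ be the sum of the first
coordinates $\xi_i^1$ over square $v$, and let $H=\max_v\sum_{i\in v}|\xi_i^1|$. By
(G1), $\E H\le C(r^2+r\sqrt{\log L})$.

Let $A$ be a nonempty set of squares of the block that maximizes
$|W(A)|/|\partial A|$, and call the maximum $Q$. Since $\Cov W\succeq r^2I$, (G2)
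and (DW) give $\E Q\ge cr(\log L)^{3/4}$.

A group that meets a square lies in that square and its eight neighbors. At most
$5|\partial A|$ squares of $A$ have one of their eight neighbors outside $A$. All
other squares of $A$ are covered by groups contained in $A$. Hence
\[
\sum_{G\text{ inside the block}}\|\xi(G)\|
\ \ge\ \max\{0,\ |W(A)|-5|\partial A|H\}\ \ge\ Q-5H .
\]
The mean of $Q-5H$ is at least $(cC_1^{3/4}-CC_1^{1/2})r^2\ge r^2$ when $C_1$ is
large. Tiling the plane by blocks gives
$\Delta^*(r)\ge d^{-1/2}L^{-2}\ge r^{-1}e^{-Cr^{4/3}}$. \qed

\subsection{The Exchange Lemma}

\begin{lemma}\label{lem:swap}
Let $k\ge200d$, and let $u_1,\dots,u_{2k}$ be independent $\mathcal N(0,I_d)$
vectors. For $\sigma\in\{\pm1\}^k$, put
$V_\sigma=\sum_{j\le k}\sigma_ju_j+\sum_{j>k}u_j$ and fix a target
$t_\sigma\in\R^d$. Let $p$ be the fraction of $\sigma$ with $\|t_\sigma\|>k/100$.
Then
\[
\Pr\Bigl(\min_\sigma\|V_\sigma-t_\sigma\|>\sqrt{2kd}\;e^{-k/(100d)}\Bigr)\le p+e^{-k/16}.
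\]
\end{lemma}
\begin{proof}
The vectors $V_\sigma/\sqrt{2k}$ are standard Gaussian. Their correlations
$(k+\langle\sigma,\sigma'\rangle)/(2k)$ are nonnegative, which is the purpose of
the $k$ fixed signs.

Call $\sigma$ good if $\|t_\sigma\|\le k/100$. Put $\varepsilon=e^{-k/(100d)}$, and
let $B_\sigma$ be the ball of radius $\varepsilon\sqrt d$ around
$t_\sigma/\sqrt{2k}$. The centered ball of this radius contains
$[-\varepsilon,\varepsilon]^d$, so its Gaussian measure is at least
$(\varepsilon/3)^d$. Translating a symmetric set by $x$ multiplies its Gaussian
measure by at least $e^{-\|x\|^2/2}$. For good $\sigma$, the measure of $B_\sigma$
is therefore at least
\[
\exp\Bigl(-\frac{k}{40000}-\frac k{100}-d\log3\Bigr)\ge e^{-k/64}.
\]
A half-space $\{x^1>\theta\}$ of at least this measure has $\theta\le\sqrt{k/32}$.
Apply (N) to the complements of the balls $B_\sigma$ with $\sigma$ good. It bounds
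the probability in the lemma by
\[
\Pr\bigl(V^1_\sigma\le k/4\text{ for all good }\sigma\bigr).
\]
Now take $\sigma^*_j=\operatorname{sign}(u_j^1)$. This sign vector is uniform, so
it is good with probability $1-p$. The variable
$V^1_{\sigma^*}=\sum_{j\le k}|u_j^1|+\sum_{j>k}u_j^1$ has mean
$k\sqrt{2/\pi}>3k/4$ and is $\sqrt{2k}$-Lipschitz in the $u_j$. By (G1), it is at
most $k/4$ with probability at most $e^{-k/16}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:flow}}\label{app:flow}

We first record what duality and electrical flows give.

\begin{lemma}\label{lem:basic}
Let $s\ge2$ and $L\ge2$.
\begin{enumerate}
\item[(i)] $\Gamma$ is a $1$-Lipschitz norm, and it does not increase under
restriction to a smaller box or to one coordinate. For $d=1$,
$\Gamma(X)=\max_A|X(A)|/|\partial A|$.
\item[(ii)] Let the $X_v$ be independent $\mathcal N(0,I_d)$ vectors. Put
$\sigma^2=\log L$ if $s=2$ and $\sigma^2=1$ if $s\ge3$. Then
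$\E\Gamma(X)\le C\sigma\sqrt{d+\log L}$ and $\E[\Gamma(X)^2]\ge cd\sigma^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Flows can be restricted to a smaller box or to one coordinate. By duality,
$\Gamma(X)$ is the maximum of $\sum_v\langle X_v,\varphi_v\rangle$ over
$\varphi:\Z^s\to\R^d$ that are supported on $[L]^s$ and satisfy
$\sum_{uv}\|\varphi_u-\varphi_v\|\le1$. For such $\varphi$, let
$A_x=\{v:\|\varphi_v\|>x\}$. The isoperimetric inequality
$|A|^{1/2}\le|\partial A|$ gives
\[
\|\varphi\|\le\int_0^\infty|A_x|^{1/2}\,dx\le\int_0^\infty|\partial A_x|\,dx\le1 .
\]
This is the Lipschitz bound. For $d=1$, decomposing the positive and negative
parts of $\varphi$ into level sets gives the stated formula.

(ii) The Dirichlet Laplacian of $[L]^s$ has orthonormal eigenfunctions $\psi_p$,
$p\in[L]^s$, which are products of sines. The eigenvalues satisfy
$\lambda_p\asymp\|p\|^2/L^2$, so $L^{-s}\sum_p\lambda_p^{-1}\asymp\sigma^2$. On
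every edge, $|\psi_p(u)-\psi_p(v)|^2\le CL^{-s}\lambda_p$.

Let $\varphi$ be the inverse of this Laplacian applied to $X$, and let
$f_{uv}=\varphi_u-\varphi_v$. Then $\dv f=X$ on the box. The coordinates of
$f_{uv}$ are independent, each with variance
$\sum_p|\psi_p(u)-\psi_p(v)|^2/\lambda_p^2\le C\sigma^2$. So (G1) gives the upper
bound. By Thomson's principle, $f$ minimizes $\sum_e\|f_e\|^2$ among all flows with
$\dv f=X$ on the box. The minimum has mean $d\sum_p\lambda_p^{-1}$, and there are
at most $CL^s$ edges. This gives the lower bound.
\end{proof}

For the rest of this subsection, $s=2$ and all constants are absolute. For
$t\ge1$, let $\mu_d(t)$ be $\E\Gamma(X)$ for independent standard Gaussian vectors
on the box of side $\lfloor e^t\rfloor$. Lemma~\ref{lem:basic} and (DW) give
\begin{equation}\label{eq:start}
\mu_1(t)\asymp t^{3/4},\qquad\mu_d(t)\le C(\sqrt{dt}+t).
\end{equation}
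The second bound can be improved by the following recursion.

\begin{lemma}\label{lem:rec}
For $d\ge2$ and $t\ge1$,
\[
\mu_d(t)\le C\bigl(t^{1/6}\mu_d(t^{2/3})+\sqrt{dt}+t^{3/4}\bigr).
\]
\end{lemma}

The idea is to split the noise into about $t^{1/3}$ frequency bands and to make
their flows add in squares. Near any point, the flow built so far is almost a
constant $2\times d$ matrix. Only two scalar components of the next band can
correlate with it, and we route each of them mostly in the spatial direction that
does not correlate.

\begin{proof}
By Eq.~\eqref{eq:start}, we may assume that $t$ is large and $d\le t$. Take an odd
integer $L\in[e^t,e^t+2]$ and standard Gaussian $X$ on $[L]^2$. By
Lemma~\ref{lem:basic}(i) and (G1), it suffices to prove the bound for $\Gamma(X)$
with probability at least $1/2$. Call an event \emph{likely} if it fails with
probability at most $L^{-3}$. We use at most $Ct^3L^2$ likely events, so they hold
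together with probability at least $1/2$.

\medskip\noindent
\textbf{Step 1 (Passage to a torus).}
Write $X_v-\bar X=\sum_\omega c_\omega e^{i\omega\cdot v}$, where $\omega$ ranges
over the nonzero points of $(2\pi/L)\Z^2\cap(-\pi,\pi)^2$. The $c_\omega$ are
independent Gaussian vectors apart from the relation
$c_{-\omega}=\overline{c_\omega}$. Their coordinates are independent and have
variance $L^{-2}$. On the torus $\mathbb T=(\R/L\Z)^2$, define
\[
Y(x)=\sum_\omega\frac{c_\omega}{\rho(\omega)}e^{i\omega\cdot x},\qquad
\rho(\omega)=\prod_{l=1}^2\frac{\sin(\omega_l/2)}{\omega_l/2}\in[4/\pi^2,1].
\]
The integral of $Y$ over the unit square centered at $v$ is $X_v-\bar X$.

A \emph{field} is a function with values in $\R^{2\times d}$. Its divergence is
taken column by column, in the sense of distributions. Suppose that $Z$ is a smooth
field on $\mathbb T$ with $\dv Z=Y$. Its fluxes through the sides of the unit
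squares form a flow with net outflow $X-\bar X$. Add $v_1\bar X$ to each edge from
$(v_1,v_2)$ to $(v_1+1,v_2)$, for $0\le v_1\le L$. This shows that
\begin{equation}\label{eq:torus}
\Gamma(X)\le\sup\|Z\|+L\|\bar X\|.
\end{equation}
The vector $L\bar X$ is standard Gaussian, so $L\|\bar X\|\le C\sqrt t$ is likely.

We use three facts about trigonometric polynomials on $\mathbb T$.
\begin{enumerate}
\item[(a)] A vector-valued polynomial with frequencies $\|\omega\|\le\nu$ and
supremum norm $M$ is $C\nu M$-Lipschitz (Bernstein's inequality).
\item[(b)] Suppose that a centered Gaussian polynomial has frequencies in
$(-\pi,\pi)^2$ and $d$ independent coordinates, each with pointwise variance at
most $\sigma^2$. Then its supremum norm is likely at most $C\sigma\sqrt t$. Indeed,
by (a) the supremum is at most twice the maximum over a net of $CL^2$ points, and
(G1) applies.
\item[(c)] If $Y'$ is the part of $Y$ on a symmetric set of frequencies, then
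$\int\langle Y',\varphi\rangle$ has variance at most $C\int\|\varphi\|^2$ for every
deterministic $\varphi$ (Bessel's inequality).
\end{enumerate}

\noindent
\textbf{Step 2 (Bands and gaps).}
Put $b=t^{2/3}$ and $\nu_j=e^{jb}/L$. Let $J$ be the least integer with
$\nu_J\ge5$, so $J\asymp t^{1/3}$. For $1\le j\le J$, let $Y_j$ be the part of $Y$
with
\[
t^2\nu_{j-1}\le\|\omega\|\le\nu_j .
\]
The \emph{bands} $Y_1,\dots,Y_J$ are independent. Band $j$ has at most
$C(L\nu_j)^2$ frequencies, so by (b) it is likely that
\begin{equation}\label{eq:sup}
\sup\|Y_j\|\le C\nu_j\sqrt t .
\end{equation}

The remainder $Y_0=Y-\sum_{j\ge1}Y_j$ has its frequencies in the $J$ gaps
$\nu_{j-1}<\|\omega\|<t^2\nu_{j-1}$. Let $\mathcal K$ be the Fourier multiplier
$-i\omega/\|\omega\|^2$, so that $\dv\mathcal KY_0=Y_0$. Each entry of
$\mathcal KY_0$ has variance at most $CL^{-2}\sum\|\omega\|^{-2}$, summed over the
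gaps. Each dyadic annulus contributes at most $C$, so this variance is at most
$CJ\log t$. By (b), applied to each of the two rows, it is likely that
\begin{equation}\label{eq:gaps}
\sup\|\mathcal KY_0\|\le C\sqrt{Jt\log t}\le Ct^{3/4}.
\end{equation}

\noindent
\textbf{Step 3 (Routing one band in a rectangle).}
Fix $j\ge1$ and put $\Lambda=1/(t\nu_{j-1})\le L/t$. Fix a unit vector
$\mathbf n\in\R^2$ and a number $\gamma\in[1,\sqrt J]$. Consider a fixed rectangle
with side $2\Lambda$ along $\mathbf n$ and side $2\gamma\Lambda$ perpendicular to
$\mathbf n$. It embeds in $\mathbb T$. Let $Y'$ be either $Y_j$, in which case put
$d'=d$, or $\langle Y_j,u\rangle$ for a fixed unit vector $u$, in which case put
$d'=1$. We claim that it is likely that some field $f$ on the rectangle satisfies
$\dv f=Y'$ and
\begin{equation}\label{eq:rect}
\|\mathbf n^\top f\|\le C\gamma^{-1/2}\bigl(\mu_{d'}(b)+\sqrt t\bigr),\qquad
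\|f\|\le C\gamma^{1/2}\bigl(\mu_{d'}(b)+\sqrt t\bigr).
\end{equation}

Cut the rectangle into $q\times q$ congruent tiles, where $q=\lfloor e^b\rfloor$,
and let $\alpha$ be the area of a tile. Let $X'_v$ be $\alpha^{-1/2}$ times the
integral of $Y'$ over tile $v$. By (c), $\Cov X'\preceq CI$. By (G1), (G2), and
Lemma~\ref{lem:basic}(i), it is likely that
$\Gamma(X')\le C(\mu_{d'}(b)+\sqrt t)$.

Multiply an optimal flow for $X'$ by $\sqrt\alpha$. Spread the value on each edge
uniformly over the corresponding tile side, and interpolate each component
linearly between opposite sides. The normal component of the resulting field is
continuous across tile sides. Its divergence on each tile is the average of $Y'$
over that tile. A side perpendicular to $\mathbf n$ has length
$\sqrt{\alpha\gamma}$, and a side parallel to $\mathbf n$ has length
$\sqrt{\alpha/\gamma}$. Hence the component along $\mathbf n$ is at most
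$\gamma^{-1/2}\Gamma(X')$ in norm, and the other component is at most
$\gamma^{1/2}\Gamma(X')$.

It remains to route the difference $D$ between $Y'$ and its tile averages. Use
orthogonal coordinates $(x_1,x_2)$ along the sides of a tile, with the origin at a
corner, and let $\bar D(x_2)$ be the average of $D$ over $x_1$. The field with rows
\[
\int_0^{x_1}\bigl(D(x,x_2)-\bar D(x_2)\bigr)\,dx\qquad\text{and}\qquad
\int_0^{x_2}\bar D(x)\,dx
\]
has divergence $D$ and zero normal component on the boundary of the tile. By
Eq.~\eqref{eq:sup}, its norm is at most
$C(\gamma\Lambda/q)\nu_j\sqrt t\le C\sqrt{J/t}\le1$. Since
$\gamma^{-1/2}\sqrt t\ge1$, adding it proves Eq.~\eqref{eq:rect}.

\medskip\noindent
\textbf{Step 4 (Routing nearly orthogonally to a matrix).}
Put
\[
P=\mu_d(b)+J^{1/4}\sqrt t,\qquad p=J^{-1/4}\sqrt t .
\]
Fix $U\in\R^{2\times d}$ and an open disc of radius $\Lambda$. We claim that, on
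the intersection of Eq.~\eqref{eq:sup} and three further likely events, some field
$f$ on the disc satisfies
\begin{equation}\label{eq:local}
\dv f=Y_j,\qquad\|f\|\le CP,\qquad|\langle U,f\rangle|\le Cp\|U\| .
\end{equation}

Take a singular value decomposition
$U=\lambda_1\mathbf n_1u_1^\top+\lambda_2\mathbf n_2u_2^\top$. Apply Step~3 to
three rectangles centered on the disc. First apply it to $Y_j$ with $\gamma=1$,
which gives $f^{(0)}$. Then, for $l=1,2$, apply it to $\langle Y_j,u_l\rangle$ with
$\mathbf n=\mathbf n_l$ and $\gamma=\sqrt J$, which gives $f^{(l)}$. Since
$\mu_1(b)\le Cb^{3/4}=C\sqrt t$, we have $|\mathbf n_l^\top f^{(l)}|\le Cp$ and
$\|f^{(l)}\|\le CJ^{1/4}\sqrt t$. Set
\[
f=f^{(0)}\bigl(I-u_1u_1^\top-u_2u_2^\top\bigr)+f^{(1)}u_1^\top+f^{(2)}u_2^\top .
\]
Then $\dv f=Y_j$ and
$\langle U,f\rangle=\sum_{l=1}^2\lambda_l\,\mathbf n_l^\top f^{(l)}$. This proves
Eq.~\eqref{eq:local}.

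\medskip\noindent
\textbf{Step 5 (Gluing).}
We construct fields $Z_0=0,Z_1,\dots,Z_J$ on $\mathbb T$ such that $Z_j$ depends
only on $Y_1,\dots,Y_j$, has frequencies $\|\omega\|\le2\nu_j$, and satisfies
$\dv Z_j=Y_1+\dots+Y_j$. All choices are made by fixed measurable rules. The
construction is always defined, and the estimates hold when all likely events
occur. Write $M_j=\sup\|Z_j\|$.

Given $Z_{j-1}$, take a deterministic smooth partition of unity $(\chi_Q)$ on
$\mathbb T$ such that each $\chi_Q\ge0$ is supported in an open disc of radius
$\Lambda$ with center $x_Q$, and $\sum_Q\|\nabla\chi_Q\|\le C/\Lambda$. At most
$C(L/\Lambda)^2\le Ct^2L^2$ discs are needed. The band $Y_j$ is independent of
$Z_{j-1}$. We may therefore condition on $Z_{j-1}$ and apply Step~4 on each disc
with $U=Z_{j-1}(x_Q)$. Call the result $f^Q$, and put $\tilde f=\sum_Q\chi_Qf^Q$.
Then
\[
\|\tilde f\|\le CP,\qquad\dv\tilde f=Y_j+E,\qquad
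E=\sum_Q(\nabla\chi_Q)^\top f^Q,\qquad\|E\|\le CP/\Lambda .
\]
By (a), $Z_{j-1}$ varies by at most $CM_{j-1}/t$ on each disc. Hence, at every
point,
\begin{equation}\label{eq:glued}
|\langle Z_{j-1},\tilde f\rangle|\le CM_{j-1}(p+P/t).
\end{equation}

Next we remove $E$ and restore the frequency bound. Fix a smooth radial function
$\vartheta$ that equals $1$ for $\|\omega\|\le1$ and $0$ for $\|\omega\|\ge2$. Put
$\nu'=t^2\nu_{j-1}/2$, and let $\Pi$ be the multiplier
$\vartheta(\omega/\nu_j)-\vartheta(\omega/\nu')$. Then $\Pi Y_j=Y_j$. By scaling,
the convolution kernel $\pi_j$ of $\Pi$ on $\R^2$ satisfies
\begin{equation}\label{eq:kernel}
\int|\pi_j|\le C,\qquad\int\|x\|\,|\pi_j(x)|\,dx\le C/\nu' .
\end{equation}
The kernel of $\mathcal K\Pi$ has $L^1$ norm at most $C/\nu'$. To see this, write
\[
1-\vartheta(\omega/\nu)=\sum_{l\ge0}
\bigl[\vartheta(2^{-l-1}\omega/\nu)-\vartheta(2^{-l}\omega/\nu)\bigr].
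\]
The $l$-th term, multiplied by $\omega/\|\omega\|^2$, is $(2^l\nu)^{-1}$ times a
dilate of one fixed smooth compactly supported function. Its kernel therefore has
$L^1$ norm $C/(2^l\nu)$. Sum over $l$, for $\nu=\nu'$ and for $\nu=\nu_j$, and
subtract.

Now define
\[
f_j=\Pi\tilde f-\mathcal K\Pi E,\qquad Z_j=Z_{j-1}+f_j .
\]
Then $\dv f_j=Y_j$, and $f_j$ has frequencies $\|\omega\|\le2\nu_j$. The correction
satisfies $\|\mathcal K\Pi E\|\le CP/(\Lambda\nu')\le CP/t$, so $\|f_j\|\le CP$. In
\[
\langle Z_{j-1}(x),\Pi\tilde f(x)\rangle
=\int\pi_j(y)\,\langle Z_{j-1}(x),\tilde f(x-y)\rangle\,dy ,
\]
replace $Z_{j-1}(x)$ by $Z_{j-1}(x-y)$. By (a) and Eq.~\eqref{eq:kernel}, this
changes the integral by at most $C\nu_{j-1}M_{j-1}P/\nu'\le CM_{j-1}P/t$. With
Eq.~\eqref{eq:glued}, we obtain
$|\langle Z_{j-1},f_j\rangle|\le CM_{j-1}(p+P/t)$ everywhere. Expanding the square
gives
\begin{equation}\label{eq:pyth}
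M_j^2\le M_{j-1}^2+CM_{j-1}(p+P/t)+CP^2 .
\end{equation}

\noindent
\textbf{Step 6 (Summation).}
Let $M=\max_jM_j$. Summing Eq.~\eqref{eq:pyth} gives
$M^2\le CJM(p+P/t)+CJP^2$. Therefore
\[
M\le C\bigl(Jp+JP/t+\sqrt J\,P\bigr)
\le C\bigl(\sqrt J\,\mu_d(b)+J^{3/4}\sqrt t\bigr)
\le C\bigl(t^{1/6}\mu_d(t^{2/3})+t^{3/4}\bigr).
\]
The field $Z=Z_J+\mathcal KY_0$ has divergence $Y$. Eqs.~\eqref{eq:torus}
and~\eqref{eq:gaps} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
The case $d=1$ is (DW), so let $d\ge2$. Suppose that
$\mu_d(t)\le C(\sqrt{dt}+t^{\theta})$ for all $t\ge1$. Since
$t^{1/6}\sqrt{dt^{2/3}}=\sqrt{dt}$, Lemma~\ref{lem:rec} gives the same bound, with
a larger constant, for the exponent $\max\{3/4,\ 1/6+2\theta/3\}$.
Eq.~\eqref{eq:start} provides $\theta=1$. One application gives $5/6$, and a second
gives $\max\{3/4,13/18\}=3/4$. This proves the upper bound.

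For the lower bound, restricting to one coordinate gives
$\E\Gamma\ge c(\log L)^{3/4}$. Lemma~\ref{lem:basic} and (G1) give
$(\E\Gamma)^2\ge cd\log L-1$. These two bounds imply the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg} and the Upper Bounds in
Theorem~\ref{thm:main}}\label{app:upper}

If $r^s<C_0d$, partition the grid into cubes of side $\lfloor r/s\rfloor+1$. This
gives $\Delta^*(r)\le Cr^{-s/2}$, which is the upper bound of
Theorem~\ref{thm:main} in this range. It remains to prove Theorem~\ref{thm:alg}.

Exchanges preserve group sizes. Each group lies in a cube of side $3a$, so the
delay is at most $3sa\le r$. By Eq.~\eqref{eq:swap},
\begin{equation}\label{eq:split}
\sum_v\|\xi(G_v)\|\le\mathcal R(S)+2\sum_e\|y_e-f_e\| .
\end{equation}
We bound the mean of each term per cell. Dividing by $m\sqrt d$ then gives its
contribution to $\E\Delta(\z)$.

\medskip\noindent
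\textbf{Exchange error.} Fix an edge $e$ and write $\delta_j=u_j/\sqrt2+w_j$, where
\[
u_j=(g_{i_j}-g_{i_j'})/\sqrt2,\qquad w_j=(h_{i_j}-h_{i_j'})/2 .
\]
The loads involve paired nodes only through their pair sums. Hence the $u_j$ are
independent standard Gaussian vectors that are independent of $(S,h)$, and so also
of $f$. Condition on $(S,h)$ and apply Lemma~\ref{lem:swap} with
\[
t_\sigma=-\sqrt2\Bigl(f_e+\sum_{j=1}^{2k}\sigma_jw_j\Bigr),
\qquad\text{so that}\qquad\|y_e-f_e\|=\|V_\sigma-t_\sigma\|/\sqrt2 .
\]
Since $\|f_e\|\le k/400$, we have $\|t_\sigma\|\le k/100$ unless
$\|\sum_j\sigma_jw_j\|>k/400$. For fixed $\sigma$, this sum is centered Gaussian
with covariance at most $\kappa kI_d$. When $C_0$ is large, (G1) shows that the
fraction $p$ in the lemma has mean at most $e^{-ck}$.

Thus the error exceeds $\sqrt{kd}\,e^{-k/(100d)}$ with probability at most
$2e^{-ck}$. It never exceeds its value at $\sigma=(1,\dots,1)$, whose second moment
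is at most $Ck^2$. By the Cauchy--Schwarz inequality,
\[
\E\|y_e-f_e\|\le C\sqrt{md}\,e^{-cm/d}.
\]
The contribution to $\E\Delta(\z)$ is at most $Cm^{-1/2}e^{-cm/d}$. This is at most
$C\sqrt d/r$ for $s=1$ and at most $Cr^{-s/2}e^{-c\Psi}$ for $s\ge2$.

\medskip\noindent
\textbf{Reduction to independent loads.} The loads are obtained from $\xi$ by a
nonnegative matrix with row sums $m$ and column sums $1$. Its operator norm is at
most $\sqrt m$, so $\Cov S\preceq(1+\kappa)mI$. The function $\mathcal R$ is
convex. By (G2), to bound $\E\mathcal R(S)$ we may assume that
$S=\sqrt{(1+\kappa)m}\,X$ with independent standard Gaussian $X_v$. It then
suffices to exhibit one feasible flow.

\medskip\noindent
\textbf{Residual for $s=1$.} Put $K=k/400$ and $f_0=0$. At cell $v$, let
$x_v=f_{v-1}+S_v$. If $\|x_v\|\le K$, pass $f_v=x_v$ to the next cell and leave the
residual $\rho_v=0$. Otherwise put $f_v=0$ and leave $\rho_v=\|x_v\|$. Since $S_v$
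is centered and independent of $f_{v-1}$,
\[
\E\|f_v\|^2+\E\rho_v^2=\E\|f_{v-1}\|^2+(1+\kappa)md .
\]
Also $\rho_v\le\rho_v^2/K$. Summing shows that the mean residual per cell is at
most $(1+\kappa)md/K\le Cd$. The last cell cannot pass on its flow, which adds at
most $K$ in total. As $N\to\infty$, the contribution to $\E\Delta(\z)$ is at most
$C\sqrt d/m\le C\sqrt d/r$.

\medskip\noindent
\textbf{Residual for $s\ge2$.} Fix $c_1>0$ with $c_1\sqrt{1+\kappa}\,m\le k/400$.
Put $L=\lfloor e^{\varepsilon\Psi}\rfloor$ for a small constant $\varepsilon$, and
take $C_0$ large enough that $L\ge2$. On a block of $L^s$ cells,
Theorem~\ref{thm:flow} and Lemma~\ref{lem:basic}(ii) give
\[
\E\Gamma(X)\le
\begin{cases}
C(\varepsilon^{1/2}+\varepsilon^{3/4})\,r&\text{if }s=2,\\[2pt]
C(C_0^{-1/2}+\varepsilon^{1/2})\,r^{s/2}&\text{if }s\ge3.
\end{cases}
\]
Choose $\varepsilon$ and then $C_0$ so that this is at most $c_1\sqrt m/2$. Call the
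block good if $\Gamma(X)\le c_1\sqrt m$. By (G1), a block is bad with probability at
most $e^{-cm}$.

Tile the cell grid by blocks. The leftover cells form a vanishing fraction as
$N\to\infty$. In a good block, take a flow that attains $\Gamma(S)$ and delete its
values on the edges that leave the block. The result is feasible for
Eq.~\eqref{eq:program}, and its residual in the block is at most
$2sL^{s-1}k/400$. Use the zero flow elsewhere. By the Cauchy--Schwarz inequality,
the mean residual per cell is at most $Cm/L+C\sqrt{md}\,e^{-cm}$. Since
$\sqrt{m/d}\le\Psi$, its contribution to $\E\Delta(\z)$ is at most
\[
Cm^{-1/2}\bigl(\Psi e^{-\varepsilon\Psi}+e^{-cm}\bigr)\le Cr^{-s/2}e^{-c\Psi}.
\]
With Eq.~\eqref{eq:split}, this proves the first part of Theorem~\ref{thm:alg}.

\medskip\noindent
\textbf{Avoiding the search.} In Line~\ref{line:search}, minimize over
$\sigma\in[-1,1]^k$ instead. This is a convex program, and its value is no larger
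than before. Move to a vertex of the polytope of points in $[-1,1]^k$ that give the
same $y_e$. At most $d$ coordinates of such a vertex are fractional. Round them to
$\pm1$ independently and without bias. This changes $y_e$ by a vector whose
conditional second moment is at most $d\max_j\|\delta_j\|^2$. By (G1),
$\E\max_j\|\delta_j\|^2\le C(d+\log r)$. So the mean error on each edge grows by at
most $C\sqrt{d(d+\log r)}$, and the bound on $\E\Delta(\z)$ grows by at most
$C\sqrt{d+\log r}\,/\,r^s$. \qed

\end{document}
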